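# The Whole Regularization Path in Learning from Examples: Sharp Bounds and the Logarithmic Cost of Spectral Cut-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized least squares is Tikhonov's method applied to a randomly discretized inverse problem. De Vito et al. (2005) used this fact to bound its sample error by $O(1/(\lambda\sqrt\ell))$, where $\ell$ is the sample size and $\lambda$ the regularization parameter. We prove the optimal bound $O(\sqrt{\log(2/\eta)/(\ell\lambda)})$ on a single event of probability $1-\eta$. It holds for all $\lambda$ down to order $\log(2/\eta)/\ell$ and for all smooth regularization filters, gradient descent included. Every vanishing data dependent choice $\lambda\ge c/\ell$ is consistent. The factor $\log\ell$ produced by matrix concentration is therefore unnecessary for these methods. For spectral cut-off it is unavoidable: the exact consistency threshold is $\log\ell/\ell$. The same technique gives a fast high probability bound for general convex losses.

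**Keywords:** Statistical Learning, Inverse Problems, Spectral Regularization, Stability, Consistency.

## 1. Introduction

A learning algorithm sees a function at finitely many random points and is judged at new ones. Regularization makes this possible, and one would like to know how little of it is enough. De Vito et al. (2005) approached the question by writing least squares learning as a linear inverse problem. Their main result, Theorem 4, bounds the excess risk of Tikhonov regularization and gives consistency for $\lambda=\ell^{-b}$, $0<b<1/2$. Its exceptional set does not depend on $\lambda$, so the parameter may be chosen after seeing the data.

Later work followed two routes. Operator concentration gives exponential confidence and covers many regularization methods (Smale and Zhou, 2007; Caponnetto and De Vito, 2007; Bauer et al., 2007; Hsu et al., 2014; Lin et al., 2020). Without assumptions on the distribution, it loses a logarithm near $\lambda=1/\ell$. Leave-one-out arguments avoid that loss, but give bounds in expectation for a parameter fixed in advance (Zhang, 2003; Lei and Ying, 2020; Mourtada and Rosasco, 2022). Uniform stability has recently produced high probability bounds with no extra logarithm (Nguyen-Cung and Nguyen, 2026a,b). Those bounds depend on a Lipschitz constant, which for the square loss diverges as $\lambda\to0$.

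Here we obtain the optimal order, exponential confidence and uniformity in $\lambda$ together, for all smooth filters at once. We also show that the result fails for spectral cut-off, and find the exact threshold for that method. The main tool is a leave-$p$-out inequality that needs only average control of the influence of the examples.

Sections 2 and 3 fix the learning problem and the regularization methods, and Section 4 connects them. Section 5 contains the results and a comparison with earlier bounds. Open questions are in Section 6 and proofs in the Appendix.

## 2. The Learning Problem

Let $X\subset\mathbb R^n$ be compact and $Y=[-M,M]$, $M>0$. Let $\rho$ be a probability measure on $X\times Y$, with marginal $\nu$ and regression function $g$. The training set $\mathbf z=(\mathbf x,\mathbf y)$ consists of $\ell$ independent examples $z_i=(x_i,y_i)$ with law $\rho$. Until Section 5.4 the expected risk is
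$$I[f]=\int (f(x)-y)^2\,d\rho .$$

The hypothesis space $\mathcal H$ is the reproducing kernel Hilbert space of a continuous kernel $K$. Its norm is $\|\cdot\|$, and we put $K_x=K(\cdot,x)$ and $\kappa=\sup_x\|K_x\|>0$. Thus $\|f\|_\infty\le\kappa\|f\|$. An estimator $f_{\mathbf z}$ is *consistent* if $I[f_{\mathbf z}]\to\inf_{\mathcal H}I$ in probability. No estimator below is clipped. The letter $C$ denotes absolute constants.

## 3. Inverse Problems and Regularization Filters

Let $T$ be a positive operator. We regularize the equation $Tf=b$ by
$$\varphi(U)(T+\lambda)^{-1}b,\qquad U=\lambda(T+\lambda)^{-1},$$
where the *profile* $\varphi$ belongs to $C^3[0,1]$. Write $\|\varphi\|_{C^m}=\max_{j\le m}\|\varphi^{(j)}\|_\infty$. A family of real profiles is *regular* if $\varphi(0)=1$ and $\|\varphi\|_{C^3}\le E$ for a common constant $E$.

A method with filter $(1-r(\sigma/\lambda))/\sigma$, in the sense of Engl et al. (1996), has profile
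$$\varphi(u)=\frac{1-r(1/u-1)}{1-u}.$$
The first four rows of Table 1 are regular families, as checked in the Appendix. Spectral cut-off, also called kernel principal component regression, is not.

| Method | $r(s)$ | Threshold for $\lambda$ |
|---|---|---|
| Tikhonov | $(1+s)^{-1}$ | $1/\ell$ |
| Iterated Tikhonov, fixed order $m$ | $(1+s)^{-m}$ | $1/\ell$ |
| Gradient flow at time $1/\lambda$ | $e^{-s}$ | $1/\ell$ |
| Gradient descent, $m\ge4$ steps of size $1/(m\lambda)\le\kappa^{-2}$ | $(1-s/m)_+^m$ | $1/\ell$ |
| Spectral cut-off | $\mathbf 1\{s<1\}$ | $\log\ell/\ell$ |

*Table 1: Regularization methods and the consistency thresholds of Theorem 5.*

## 4. Learning by Regularized Inversion

We use the formulation of De Vito et al. (2005). Let $A:\mathcal H\to L^2(X,\nu)$ be the inclusion, $P$ the projection on the closure of its range, and $\|\cdot\|_\nu$ the norm of $L^2(X,\nu)$. Then
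$$I[f]-\inf_{\mathcal H}I=\|Af-Pg\|_\nu^2 .$$
The sampling operator $A_{\mathbf x}f=(f(x_i))_i$ takes values in $\mathbb R^\ell$, normed by $|\mathbf w|_\ell^2=\frac1\ell\sum|w_i|^2$. Put $T=A^*A$ and $T_{\mathbf x}=A_{\mathbf x}^*A_{\mathbf x}$, with $U,U_{\mathbf x}$ as in Section 3. The exact and discrete solutions are
$$f^\lambda=(T+\lambda)^{-1}A^*g,\qquad f^{\lambda,\varphi}=\varphi(U)f^\lambda,$$
$$f_{\mathbf z}^\lambda=(T_{\mathbf x}+\lambda)^{-1}A_{\mathbf x}^*\mathbf y,\qquad f_{\mathbf z}^{\lambda,\varphi}=\varphi(U_{\mathbf x})f_{\mathbf z}^\lambda .$$
We complexify the spaces, and write $f^{\lambda,k}$, $f_{\mathbf z}^{\lambda,k}$ for the profiles $e^{\mathrm iku}$, $k\in\mathbb Z$.

A regular profile satisfies $|1-(1-u)\varphi(u)|\le2Eu$. By the spectral theorem and dominated convergence,
$$\|Af^{\lambda,\varphi}-Pg\|_\nu\le2E\|Af^\lambda-Pg\|_\nu\to0\qquad(\lambda\to0).\tag{1}$$
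It remains to study the *sample error* $\|f_{\mathbf z}^{\lambda,\varphi}-f^{\lambda,\varphi}\|_\nu$.

## 5. Regularization, Sampling Noise and Consistency

We first bound the error in the discrete norm
$$\|f\|_{\mathbf x,\lambda}^2=|A_{\mathbf x}f|_\ell^2+\lambda\|f\|^2,$$
and then pass to $\|\cdot\|_\nu$. The usual way to do so compares the two norms on all of $\mathcal H$, and this is where a logarithm is lost. We compare them only at the estimator.

For $0<\eta<1$ put
$$\tau=\log\frac2\eta,\qquad \lambda_0=\frac{\kappa^2\tau}{\ell}.$$

### 5.1 Bounding the Discrete Error

Let $\mathcal U_\delta$ be the set of training sets such that
$$\|A_{\mathbf x}^*\mathbf y-A^*g\|\le\delta,\qquad \|(T_{\mathbf x}-T)\psi(U)f^\lambda\|\le\delta\|\psi\|_{C^1}$$
for all $\lambda\ge\lambda_0$ and all $\psi\in C^1[0,1]$. The perturbation of the operator is thus measured only along the exact regularization paths.

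**Theorem 1** *If $\mathbf z\in\mathcal U_\delta$, $\lambda\ge\lambda_0$ and $k\in\mathbb Z$, then*
$$\|f_{\mathbf z}^{\lambda,k}-f^{\lambda,k}\|_{\mathbf x,\lambda}\le 2(1+k^2)\,\delta/\sqrt\lambda .$$

### 5.2 Stochastic Estimates

**Theorem 2** *With $\delta=CM\sqrt{\lambda_0}$, we have $\mathbf P[\mathcal U_\delta]\ge1-\eta/4$.*

The next result passes from the sample to the distribution. Let $p\ge1$ be an integer, and let $\mathbf z\mapsto F_{\mathbf z}\in\mathcal H$ and $\alpha_i(\mathbf z)\ge0$ be measurable. We call the $\alpha_i$ *influences of order $p$* for $F$ if
$$\|F_{\mathbf z}-F_{\mathbf z'}\|_\infty\le\sum_{i\in S\setminus S'}\alpha_i(\mathbf z)+\sum_{i\in S'\setminus S}\alpha_i(\mathbf z')\tag{2}$$
whenever $\mathbf z,\mathbf z'$ are sublists of length $\ell$, with index sets $S,S'$, of a list of $\ell+p$ examples. Examples keep their indices from the long list.

**Theorem 3** *Assume (2). Let $w(t,z)\ge0$ be measurable, and continuous in the scalar $t$. Put*
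$$\bar w_i(\mathbf z)=\sup\{w(t,z_i):|t-F_{\mathbf z}(x_i)|\le2p\,\alpha_i(\mathbf z)\}.$$
*For each $\epsilon>0$, outside an event of probability at most $e^{-p}$,*
$$\frac1\ell\sum_i\bar w_i(\mathbf z)\le\epsilon\quad\Longrightarrow\quad\int\min\Big\{w(F_{\mathbf z}(x),z),\frac{\ell\epsilon}{p}\Big\}\,d\rho(z)\le12\epsilon .$$

The proof adapts the disjoint events argument behind the set-pair inequalities of Bollobás (1965) and Tuza (1987). Reading moments of a risk from additional examples is also a known device; see Campi and Garatti (2008).

### 5.3 Consistency and the Choice of the Parameter

The preceding estimates lead to our main result.

**Theorem 4** *With probability at least $1-\eta$, simultaneously for all $\lambda\ge\lambda_0$ and all real profiles $\varphi\in C^3[0,1]$,*
$$\|f_{\mathbf z}^{\lambda,\varphi}-f^{\lambda,\varphi}\|_\nu\le C\|\varphi\|_{C^3}M\kappa\sqrt{\frac{\log(2/\eta)}{\ell\lambda}},\tag{3}$$
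*and hence*
$$I[f_{\mathbf z}^{\lambda,\varphi}]-\inf_{\mathcal H}I\le\left[C\|\varphi\|_{C^3}M\kappa\sqrt{\frac{\log(2/\eta)}{\ell\lambda}}+\|Af^{\lambda,\varphi}-Pg\|_\nu\right]^2 .$$
*Moreover, let $\lambda=\lambda(\ell,\mathbf z)$ and $\varphi=\varphi(\ell,\mathbf z)$ be any measurable choices, with $\varphi$ in a regular family. If $\lambda\to0$ in probability and $\lambda\ge c/\ell$ for some $c>0$, then $f_{\mathbf z}^{\lambda,\varphi}$ is consistent.*

At $\lambda=\lambda_0$ the bound (3) has reached order $M$, which also bounds the residual of the zero function. So (3) covers the whole informative range.

A method with a deterministic sequence $\lambda_\ell>0$ is *universally consistent* if it is consistent for every $X,K,\rho$ as in Section 2.

**Theorem 5**

*(a) A method with profiles $\varphi_\ell$ in a regular family is universally consistent if and only if $\lambda_\ell\to0$ and $\liminf\ell\lambda_\ell>0$.*

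*(b) Spectral cut-off is universally consistent if and only if $\lambda_\ell\to0$ and $\liminf\ell\lambda_\ell/\log\ell>0$.*

For example, take $\lambda_\ell=\sqrt{\log\ell}/\ell$. Gradient descent is then consistent on every problem, while the risk of spectral cut-off can be unbounded in probability, even with noiseless labels.

We can now compare with earlier bounds. For $\varphi=1$, the sample term in Theorem 4 of De Vito et al. (2005) has order $M\kappa^2\sqrt\tau/(\lambda\sqrt\ell)$. Inequality (3) gains a factor $\sqrt\lambda/\kappa$ and keeps the uniformity in $\lambda$. Smale and Zhou (2007) obtain the order $1/\sqrt{\ell\lambda}$ for a fixed $\lambda\gtrsim\tau/\sqrt\ell$. Matrix Bernstein inequalities, as used by Hsu et al. (2014) and Lin et al. (2020), extend this to $\lambda\gtrsim\log(\ell/\eta)/\ell$. In that range they also give effective dimension bounds, which can be smaller than (3) for particular distributions.

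Theorem 5(b) shows that no argument that also covers cut-off can remove this logarithm. Mourtada and Rosasco (2022) remove it for Tikhonov regularization, in expectation, for fixed $\lambda$ and a well specified model. Theorem 4 has none of these four restrictions.

### 5.4 Other Loss Functions

De Vito et al. (2005) ask for an extension to other losses. Let $V(t,y)\ge0$ be measurable and convex in $t$, and assume that
$$\Psi(r)=\sup\{V(t,y):|t|\le r,\ y\in Y\}$$
is finite for every $r$. In this subsection $f^\lambda$ minimizes
$$I_\lambda[f]=\int V(f(x),y)\,d\rho+\lambda\|f\|^2,$$
and $f_{\mathbf z}^\lambda$ minimizes its empirical version.

**Theorem 6** *Fix $0<\lambda\le\kappa^2\Psi(0)$ and put*
$$R=\kappa\sqrt{\Psi(0)/\lambda},\qquad G=\sup_{1\le r\le R}\frac{\Psi(2r)}{r^2},\qquad\theta=\frac{\kappa^2G\lceil\log(4/\eta)\rceil}{\ell\lambda}.$$
*With probability at least $1-\eta$,*
$$I_\lambda[f_{\mathbf z}^\lambda]-I_\lambda[f^\lambda]\le152\,\Psi(2)(\theta+\theta^2).$$

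For Lipschitz losses the rate $\tau/(\ell\lambda)$ is due to Nguyen-Cung and Nguyen (2026b), who removed a logarithm from Klochkov and Zhivotovskiy (2021). For $V=|t-y|^q$, applying their bound on the ball containing the solutions gives $\tau/(\ell\lambda^q)$. In Theorem 6, $\theta$ has the smaller order $\tau/(\ell\lambda^{\max\{1,q/2\}})$.

The orders in (3), and in Theorem 6 for $q\ge2$, are optimal in $\ell$, $\lambda$ and $\eta$ together.

**Proposition 7** *Let $V=|t-y|^q$ with $q\ge2$. Let $\lambda\le1/2$ and $27\le\log(1/\eta)\le\ell\lambda^{q/2}$. There is a problem with $M=\kappa=1$ on which, with probability at least $\eta$,*
$$I_\lambda[f_{\mathbf z}^\lambda]-I_\lambda[f^\lambda]\ge c_q\frac{\log(1/\eta)}{\ell\lambda^{q/2}},$$
*where $c_q>0$ depends only on $q$. For $q=2$, on the same event,*
$$\|Af_{\mathbf z}^\lambda-Pg\|_\nu-\|Af^\lambda-Pg\|_\nu\ge c_2\sqrt{\log(1/\eta)/(\ell\lambda)} .$$

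## 6. Conclusions

One set of training sets controls the paths of all smooth regularization methods at the optimal rate. The smallest admissible parameter has order $1/\ell$ for these methods and order $\log\ell/\ell$ for spectral cut-off.

Two questions remain. We use three derivatives of the profile and do not know the least regularity that preserves the threshold $1/\ell$. Also, Theorem 6 concerns a fixed $\lambda$, and we do not know whether it holds along the whole path for every convex loss.

## Appendix A. Proofs

We use the inequality of Yurinsky (1995), in a form that follows from Lemma 7 of De Vito et al. (2005). If $\zeta_i$ are i.i.d. in a separable Hilbert space, $\|\zeta_i\|\le L$ and $\mathbb E\|\zeta_i\|^2\le v$, then with probability at least $1-2e^{-t}$,
$$\Big\|\frac1\ell\sum_i\zeta_i-\mathbb E\zeta_1\Big\|\le\frac{4Lt}\ell+\sqrt{\frac{2vt}\ell}.\tag{4}$$
The spectral theorem gives
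$$\|f_{\mathbf z}^\lambda\|_{\mathbf x,\lambda}\le M,\qquad|A_{\mathbf x}f_{\mathbf z}^\lambda-\mathbf y|_\ell\le M,\qquad\sqrt\lambda\|f^\lambda\|\le M.\tag{5}$$

We next check the regularity claimed in Section 3. The first two profiles in Table 1 are $1$ and $1+u+\dots+u^{m-1}$. For the next two, put $s=1/u-1$. When $s\le1$, use $\varphi=-(1+s)\int_0^1r'(ts)\,dt$ and $|r^{(j)}|\le1$ on $[0,1]$ for $j\le4$. When $s\ge1$, use $|r^{(j)}(s)|\le e^{-s/4}$ for $j\le3$. The resulting $C^3$ bounds do not depend on $m$.

**Proof of Theorem 1.** For $j=1,2$ let $T_j$ be a bounded positive operator and $b_j$ a vector. Put $U_j=\lambda(T_j+\lambda)^{-1}$ and $f_j=(T_j+\lambda)^{-1}b_j$. Then
$$U_2-U_1=(T_2+\lambda)^{-1}(T_1-T_2)U_1.$$
Differentiating $e^{\mathrm i(k-t)U_2}e^{\mathrm itU_1}$ in $t$ gives Duhamel's formula, and hence
$$\begin{aligned}e^{\mathrm ikU_2}f_2-e^{\mathrm ikU_1}f_1={}&e^{\mathrm ikU_2}(T_2+\lambda)^{-1}\big[b_2-b_1+(T_1-T_2)f_1\big]\\&+\mathrm i\int_0^ke^{\mathrm i(k-t)U_2}(T_2+\lambda)^{-1}(T_1-T_2)U_1e^{\mathrm itU_1}f_1\,dt.\end{aligned}\tag{6}$$

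Take $(T_1,b_1)=(T,A^*g)$ and $(T_2,b_2)=(T_{\mathbf x},A_{\mathbf x}^*\mathbf y)$. The operators $e^{\mathrm itU_{\mathbf x}}$ preserve $\|\cdot\|_{\mathbf x,\lambda}$, and $\|(T_{\mathbf x}+\lambda)^{-1}v\|_{\mathbf x,\lambda}\le\|v\|/\sqrt\lambda$. Since $\|ue^{\mathrm itu}\|_{C^1}\le1+|t|$, the discrete norm of (6) is at most
$$(2+|k|+k^2/2)\,\delta/\sqrt\lambda\le2(1+k^2)\,\delta/\sqrt\lambda.\qquad∎$$

**Proof of Theorem 2.** Put $\|f\|_0^2=\|f\|_\nu^2+\lambda_0\|f\|^2$. For a fixed real $f$ and $a\ge1$, apply (4) to $f(x_i)K_{x_i}$ with $t=a\tau$. Here $L=\kappa^2\|f\|_0/\sqrt{\lambda_0}$ and $v=\kappa^2\|f\|_0^2$. With failure probability at most $2^{1-a}\eta$,
$$\|(T_{\mathbf x}-T)f\|\le6a\sqrt{\lambda_0}\,\|f\|_0.\tag{7}$$

Let $\sigma_1>\sigma_2>\cdots$ be the positive eigenvalues of $T$. The singular value decomposition gives $A^*g=\sum\sqrt{\sigma_n}\,g_n$, with $Tg_n=\sigma_ng_n$ and $\sum\|g_n\|^2\le M^2$. For $N\ge0$ define
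$$v_N=\sum_{n\le N}\frac{g_n}{\sqrt{\sigma_n+\lambda_0}},\qquad s_N=M^{-2}\sum_{n\le N}\|g_n\|^2\in[0,1].$$
Then $\|v_N-v_{N'}\|_0^2=M^2|s_N-s_{N'}|$.

We use the classical dyadic chaining of partial sums. Given $N$ and $j\ge0$, let $N_j$ be the least index with $\lfloor4^js_{N_j}\rfloor=\lfloor4^js_N\rfloor$, and let $N_{-1}=0$. For large $j$ we have $v_{N_j}=v_N$. As $N$ varies, $v_{N_j}-v_{N_{j-1}}$ takes at most $4^j+1$ values, each with $\|\cdot\|_0\le2^{1-j}M$. Apply (7) to these values with $a=3j+6$ and sum over $j$. With failure probability at most $\eta/8$,
$$\sup_N\|(T_{\mathbf x}-T)v_N\|\le CM\sqrt{\lambda_0}.\tag{8}$$

For $\lambda\ge\lambda_0$ and $u=\lambda/(\sigma+\lambda)$, let
$$m(\sigma)=\psi(u)\frac{\sqrt{\sigma(\sigma+\lambda_0)}}{\sigma+\lambda}=\psi(u)\sqrt{(1-u)(1-u+u\lambda_0/\lambda)} .$$
The last square root is monotone with values in $[0,1]$. Hence $m(0)=0$ and $\int_0^\infty|m'|\le2\|\psi\|_{C^1}$. With $N(t)=\#\{n:\sigma_n\ge t\}$,
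$$\psi(U)f^\lambda=\int_0^\infty m'(t)\,v_{N(t)}\,dt .$$
So (8) gives the second condition defining $\mathcal U_\delta$.

If $\tau\le\ell$, the first condition follows from (4) for $y_iK_{x_i}$ with $t=4\tau$, with failure probability at most $\eta/8$. If $\tau>\ell$, it follows from $\|A_{\mathbf x}^*\mathbf y-A^*g\|\le2\kappa M$. ∎

**Proof of Theorem 3.** Draw $\ell+p$ independent examples. Independently, draw i.i.d. exponential variables $\omega_1,\dots,\omega_{\ell+p}$ with mean $a=\ell\epsilon/p$. For a set $J$ of $p$ indices, let $\mathbf z^J$ be the sample with $J$ removed. Call $J$ *selected* if
$$\omega_j<w(F_{\mathbf z^J}(x_j),z_j)\quad(j\in J),\qquad\omega_i\ge\bar w_i(\mathbf z^J)\quad(i\notin J).$$

At most one set is selected. Indeed, suppose that $J\ne J'$ both are. The right side of (2) for $\mathbf z^J,\mathbf z^{J'}$ has at most $2p$ terms. By symmetry, assume that the largest is $\alpha_j(\mathbf z^{J'})$ with $j\in J\setminus J'$. Then $|F_{\mathbf z^J}(x_j)-F_{\mathbf z^{J'}}(x_j)|\le2p\,\alpha_j(\mathbf z^{J'})$, which gives the contradiction
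$$\omega_j<w(F_{\mathbf z^J}(x_j),z_j)\le\bar w_j(\mathbf z^{J'})\le\omega_j .$$

The selection probabilities therefore sum to at most one. Conditioning on $\mathbf z^J$, we get
$$\binom{\ell+p}p\,\mathbb E\Big[Q(\mathbf z)^p\,e^{-\sum_i\bar w_i(\mathbf z)/a}\Big]\le1,\qquad Q(\mathbf z)=\int\big(1-e^{-w(F_{\mathbf z}(x),z)/a}\big)\,d\rho .$$
Where the asserted implication fails, the exponential factor is at least $e^{-p}$. There also
$$Q\ge12(1-e^{-1})\,p/\ell\ge e^2p/\ell,$$
because $1-e^{-t}\ge(1-e^{-1})\min\{t,1\}$. Since $\binom{\ell+p}p\ge(\ell/p)^p$, this event has probability at most $e^{-p}$. ∎

For a fixed $f_0\in\mathcal H$, put $h=F_{\mathbf z}-f_0$. Apply Theorem 3 to $w=|t-f_0(x)|^2$, with $4\epsilon^2$ in place of $\epsilon$. Outside an event of probability $e^{-p}$,
$$\max\Big\{|A_{\mathbf x}h|_\ell,\ 2p|\alpha|_\ell,\ \sqrt{p/\ell}\,\|h\|_\infty\Big\}\le\epsilon\quad\Longrightarrow\quad\|h\|_\nu\le7\epsilon.\tag{9}$$

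**Lemma 8** *The estimator $f_{\mathbf z}^{\lambda,k}$ has influences of order $p$ with*
$$|\alpha|_\ell\le\frac{\kappa\,\gamma(\mathbf z)\,M(1+|k|)}{\ell\lambda},\qquad\gamma(\mathbf z)=\max_{i,T'}\|\lambda(T'+\lambda)^{-1}K_{x_i}\|\le\kappa .$$
*Here $T'$ ranges over the operators obtained by deleting at most $p$ terms from $T_{\mathbf x}=\frac1\ell\sum K_{x_i}\otimes K_{x_i}$.*

**Proof.** In (6) take $(T_1,b_1)=(T_{\mathbf x},A_{\mathbf x}^*\mathbf y)$. Obtain $(T_2,b_2)$ by deleting a set $J$ of at most $p$ examples, keeping the factor $1/\ell$. The square bracket in (6) equals $\frac1\ell\sum_J(f_{\mathbf z}^\lambda(x_i)-y_i)K_{x_i}$, and $(T_1-T_2)f=\frac1\ell\sum_Jf(x_i)K_{x_i}$.

Thus (6) has supremum norm at most $\sum_J\alpha_i$, where
$$\alpha_i=\frac{\kappa\gamma(\mathbf z)}{\ell\lambda}\Big(|f_{\mathbf z}^\lambda(x_i)-y_i|+|k|\int_0^1\big|(U_{\mathbf x}e^{\mathrm itkU_{\mathbf x}}f_{\mathbf z}^\lambda)(x_i)\big|\,dt\Big).$$
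Comparing two samples with their common part gives (2). Minkowski's inequality and (5) give the bound on $|\alpha|_\ell$. ∎

**Lemma 9** *Let $\mathcal C$ be a compact subset of $\mathcal H_0=(\ker T)^\perp$. Then $\sup_{v\in\mathcal C}\|\lambda(T'+\lambda)^{-1}v\|\to0$ as $\lambda+\|T'-T\|\to0$ with $T'\ge0$. This applies to $\mathcal C=\{K_x:x\in\operatorname{supp}\nu\}$.*

**Proof.** For $v=Tf$ the norm is at most $(\lambda+\|T-T'\|)\|f\|$. Such vectors are dense in $\mathcal H_0$ and the operators are contractions, which proves the first claim. For the second, $x\mapsto K_x$ is continuous and every element of $\ker T$ vanishes on $\operatorname{supp}\nu$. ∎

**Proof of Theorem 4.**

*Step 1: dyadic parameters and exponential profiles.* For $j\ge0$ and $k\in\mathbb Z$, put
$$\lambda=2^j\lambda_0,\qquad p=\lceil(j+|k|+4)\tau\rceil,\qquad h=f_{\mathbf z}^{\lambda,k}-f^{\lambda,k}.$$
Then $\kappa^2p/(\ell\lambda)\le2(j+|k|+4)2^{-j}$. On the event of Theorem 2, Theorem 1 gives
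$$\|h\|_{\mathbf x,\lambda}\le CM(1+k^2)2^{-j/2}.$$
By (5), also $\sqrt\lambda\|h\|\le2M$. The geometric mean of the two bounds gives $\sqrt\lambda\|h\|\le CM(1+|k|)2^{-j/4}$. Together with Lemma 8, this yields
$$\sqrt{p/\ell}\,\|h\|_\infty\le CM(1+|k|)\sqrt{j+|k|+4}\;2^{-3j/4},$$
$$2p|\alpha|_\ell\le4M(1+|k|)(j+|k|+4)2^{-j}.$$
So the hypothesis of (9) holds with $\epsilon=CM(1+k^2)2^{-j/2}$. The exceptional probabilities sum to at most $\eta\sum_{j,k}2^{-j-|k|-4}=3\eta/8$. Hence, with probability at least $1-\eta$,
$$\|h\|_\nu\le CM(1+k^2)2^{-j/2}\qquad\text{for all }j,k.\tag{10}$$

*Step 2: all parameters and profiles.* Let $\lambda=a\lambda'$ with $1\le a\le2$. The pair $(\lambda,\varphi)$ defines the same filter as $(\lambda',\tilde\varphi)$, where
$$\tilde\varphi(u)=\frac1{1+(a-1)u}\,\varphi\Big(\frac{au}{1+(a-1)u}\Big).$$
By Hermite interpolation on $[1,2\pi]$, extend $\tilde\varphi$ to a $2\pi$-periodic function with $C^3$ norm at most $C\|\varphi\|_{C^3}$. Parseval's identity and the Cauchy–Schwarz inequality give
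$$\tilde\varphi(u)=\sum_kc_ke^{\mathrm iku},\qquad\sum_k(1+k^2)|c_k|\le C\|\varphi\|_{C^3},\qquad\sum_kc_k=\varphi(0).\tag{11}$$
Such expansions are standard for perturbed operator functions (Aleksandrov and Peller, 2016). Take $\lambda'=2^j\lambda_0$ and sum (10) against $|c_k|$. This proves (3), and the risk bound follows by the triangle inequality.

*Step 3: reduction of consistency.* By (1) and (3), parameters $\lambda\ge L/\ell$ give a residual of at most $CEM\kappa\sqrt{\tau/L}+o_{\mathbf P}(1)$, with probability at least $1-\eta$. Here $L$ may be arbitrarily large. The range $[c/\ell,L/\ell]$ is covered by a fixed number of dyadic intervals. By (11), it suffices to prove, for $\lambda=c'/\ell$ with any fixed $c'>0$, that
$$\sup_k\frac{\|Af_{\mathbf z}^{\lambda,k}-Pg\|_\nu}{1+k^2}\to0\quad\text{in probability.}\tag{12}$$

For $k\ne0$, apply (9) with $f_0=0$ and $p=\lceil\sqrt{|k|}\rceil$. By (5) and Lemma 8, $\|f_{\mathbf z}^{\lambda,k}\|_\nu\le C'|k|^{3/2}$ outside probability $e^{-\sqrt{|k|}}$, with $C'$ independent of $k$ and $\ell$. These probabilities are summable, so large $|k|$ contribute arbitrarily little to (12). We may therefore fix $k$.

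*Step 4: a fixed frequency.* Fix $p$ and $\delta>0$, and choose $f_0\in\mathcal H$ with $\|Af_0-Pg\|_\nu\le\delta$. Write $\mathbf y=A_{\mathbf x}f_0+\mathbf d+\mathbf n$, where $d_i=(Pg-f_0)(x_i)$ and $n_i=y_i-Pg(x_i)$. Since $|e^{\mathrm iku}(1-u)-1|\le(1+|k|)u$, the function $h=f_{\mathbf z}^{\lambda,k}-f_0$ satisfies
$$\|h\|_{\mathbf x,\lambda}\le|\mathbf d|_\ell+\|(T_{\mathbf x}+\lambda)^{-1/2}A_{\mathbf x}^*\mathbf n\|+(1+|k|)\sqrt\lambda\|f_0\|.\tag{13}$$

The vectors $n_iK_{x_i}$ lie in $\mathcal H_0$, are square integrable, and have mean $A^*(g-Pg)=0$. By the central limit theorem, $v_\ell=\sqrt\ell A_{\mathbf x}^*\mathbf n$ is tight in $\mathcal H_0$. Also $\|T_{\mathbf x}-T\|\to0$ in probability, by (4) in the Hilbert–Schmidt norm. The square of the middle term of (13) is $\langle v_\ell,U_{\mathbf x}v_\ell\rangle/c'$, which tends to zero in probability by Lemma 9.

Thus, with probability tending to one, $\|h\|_{\mathbf x,\lambda}\le2\delta$, and so $\sqrt{p/\ell}\,\|h\|_\infty\le2\delta\kappa\sqrt{p/c'}$. The operators of Lemma 8 satisfy $\|T'-T_{\mathbf x}\|\le p\kappa^2/\ell$. Lemma 9 therefore gives $\gamma(\mathbf z)\to0$, and hence $|\alpha|_\ell\to0$, in probability. By (9), with probability at least $1-e^{-p}-o(1)$,
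$$\|Af_{\mathbf z}^{\lambda,k}-Pg\|_\nu\le\delta+14\delta\big(1+\kappa\sqrt{p/c'}\big).$$
Choosing first $p$ large and then $\delta$ small completes the proof. ∎

**Proof of Theorem 5.**

*Sufficiency.* Part (a) follows from Theorem 4. For (b) we use Theorem 7.7.1 of Tropp (2015), which extends to compact operators by finite rank compression. If $W_i$ are independent, centered and self-adjoint, with $\|W_i\|\le L$ and $\sum\mathbb EW_i^2\le\Sigma$, then for $t\ge\sqrt{\|\Sigma\|}+L/3$,
$$\mathbf P\Big[\lambda_{\max}\Big(\sum W_i\Big)>t\Big]\le4\frac{\operatorname{Tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{t^2/2}{\|\Sigma\|+Lt/3}\Big).$$

Assume $T\neq0$, the other case being trivial. Take $\zeta_i=(T+\lambda)^{-1/2}K_{x_i}$ and $W_i=(\mathbb E\,\zeta_i\otimes\zeta_i-\zeta_i\otimes\zeta_i)/\ell$. By Lemma 9 we may take $L=o(1/(\ell\lambda))=o(1/\log\ell)$ and $\Sigma=LT(T+\lambda)^{-1}$. The prefactor is $O(1/\lambda)=O(\ell)$. With $t=1/2$ we obtain $T+\lambda\le2(T_{\mathbf x}+\lambda)$ with probability tending to one, and then $\|\cdot\|_\nu\le\sqrt2\|\cdot\|_{\mathbf x,\lambda}$.

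For the cut-off estimator $f_{\mathbf z}$, the decomposition used in (13) gives
$$\|f_{\mathbf z}-f_0\|_{\mathbf x,\lambda}\le2|\mathbf d|_\ell+2\lambda^{-1/2}\|A_{\mathbf x}^*\mathbf n\|+\sqrt{2\lambda}\|f_0\|\le2\delta+o_{\mathbf P}(1).$$
Since $\delta$ is arbitrary, consistency follows.

*Necessity of $\lambda_\ell\to0$.* By scaling, let $M=1$. Suppose $\lambda_\ell\ge\lambda_*>0$ along a subsequence. Take one input with label $1$ and kernel value much smaller than $\lambda_*$. Along that subsequence both methods predict at most $1/2$, while $\inf_{\mathcal H}I=0$. From now on assume $\lambda=\lambda_\ell\to0$.

*Reduction to blocks.* A *block of size $\mu$* is a finite set of labelled inputs of total mass at most $\mu$, with feature vectors of norm at most $\mu$. It suffices to find, for each $n\ge1$, a block of size $2^{-n}$ and an arbitrarily large $\ell_n$ at which the block contributes at least $n$ to the risk, with probability at least $1/2$.

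Indeed, place the blocks in orthogonal subspaces and list their inputs as $1,1/2,1/3,\dots$. Give the remaining mass to the input $0$, with zero feature and label. Inner products of features define a continuous kernel on this compact set. The operator $T_{\mathbf x}$ is block diagonal, so the estimator on a block depends only on the counts in that block. Its risk is then unbounded in probability along $\ell_n$.

*The block for (a).* Fix $\mu$, and let $\ell\lambda\to0$ along a subsequence. For a unit vector $v$, take two inputs:

- feature $\sqrt{16E\lambda/\mu}\,v$, label $1$, mass $\mu/2$;
- feature $\mu v$, label $0$, mass $1/(4\ell)$.

For large $\ell$, with probability at least $1/2$, the first has frequency at least $\mu/4$ and the second is absent. The empirical eigenvalue is then at least $4E\lambda$, so the prediction at the first input is $(1-u)\varphi_\ell(u)\ge1-2Eu\ge1/2$. By linearity, the second input contributes at least $\mu^3/(256E\ell\lambda)$ to the risk. This tends to infinity.

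*The block for (b).* Fix $\mu$, and let $\ell\lambda/\log\ell\to0$ along a subsequence. We arrange for the signal to mix with undersampled directions whose empirical eigenvalue lies at the threshold. Put
$$m=\lceil\ell\lambda/\mu^2\rceil,\qquad L=\tfrac1{20}\log\ell,\qquad N=\lceil\ell^{1/10}\rceil,\qquad\varepsilon=\ell^{-1/4},$$
so that $m=o(L)$. Let $v,e_1,\dots,e_N$ be orthonormal, and let $a=v+\varepsilon\sum_je_j$. Take:

- one input with feature $\sqrt{2\lambda/\mu}\,a$, label $1$ and mass $\mu/2$;
- for each $j$, an input with feature $\sqrt{\ell\lambda/m}\,e_j$, label $0$ and mass $L/\ell$.

For large $\ell$ this is a block of size $\mu$. Denote the counts by $n_0,n_1,\dots,n_N$, and put $J=\{j\ge1:n_j=m\}$. For large $\ell$,
$$\mathbf P[n_1=m]\ge(L/m)^m(1-L/\ell)^\ell\ge\tfrac12\ell^{-1/20},$$
$$\frac{\mathbf P[n_1=n_2=m]}{\mathbf P[n_1=m]^2}\le(1-L/\ell)^{-2m}\to1.$$
By Chebyshev's inequality, with probability tending to one, $J\neq\emptyset$ and $\varrho=2n_0/(\ell\mu)$ satisfies $|\varrho-1|\le\ell^{-1/3}$. We work on this event.

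On the block,
$$S:=T_{\mathbf x}/\lambda=\varrho\,a\otimes a+\sum_j\frac{n_j}m\,e_j\otimes e_j,\qquad f_{\mathbf z}=\varrho\sqrt{\frac\mu{2\lambda}}\;\chi(S)a,$$
where $\chi(s)=s^{-1}\mathbf 1\{s\ge1\}$. Define
$$\bar e=|J|^{-1/2}\sum_{j\in J}e_j,\qquad\beta=\varepsilon|J|^{1/2},\qquad v'=v+\varepsilon\sum_{j\notin J}\frac{e_j}{1-n_j/m}.$$
Then $\varepsilon\le\beta=o(1)$. For $j\notin J$ we have $|1-n_j/m|\ge1/m$. Hence $a$ and $v'$ both equal $v+o(1)$ in norm, and
$$\langle a,v'\rangle=1+O(\varepsilon^2Nm)=1+o(\varepsilon).$$
Direct computation gives
$$(S-1)v'=\beta\bar e+(\varrho\langle a,v'\rangle-1)a=\beta\bar e+o(\beta),$$
$$(S-1)\bar e=\varrho\beta a=\beta v'+o(\beta).$$
Therefore $\|(S-1\mp\beta)(v'\pm\bar e)\|=o(\beta)$. Up to a vector of norm $o(1)$, $v'\pm\bar e$ thus lies in the spectral subspace of $S$ for eigenvalues within $\beta/2$ of $1\pm\beta$.

Since $|\chi|\le1$, it follows that
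$$\chi(S)(v'+\bar e)=v'+\bar e+o(1),\qquad\chi(S)(v'-\bar e)=o(1).$$
So $\chi(S)a=(v+\bar e)/2+o(1)$. The inputs with label $0$ contribute
$$\frac L\ell\cdot\frac{\ell\lambda}m\sum_j\langle f_{\mathbf z},e_j\rangle^2\ge\frac{L\lambda}m\langle f_{\mathbf z},\bar e\rangle^2=(1+o(1))\frac{\mu L}{8m}$$
to the risk. This tends to infinity. ∎

**Proof of Theorem 6.** Write $B=\Psi(2)$, $p=\lceil\log(4/\eta)\rceil$ and $[t]=\max\{1,|t|\}$. Note that $GR^2\le B\theta\ell/p$. If $|t|\le R$ and $s\in\partial V(t,y)$, the subgradient inequality at $t\pm[t]$ gives
$$|s|\le\Psi(2[t])/[t]\le G[t].\tag{14}$$

*Optimality conditions.* Let $\mu$ be $\rho$ or the empirical measure, and let $f$ be the corresponding minimizer. Comparison with zero gives $\|f\|_\infty\le R$. There is a measurable $s(z)\in\partial V(f(x),y)$ with
$$\int sK_x\,d\mu=-2\lambda f.$$
This is the general representer theorem (see De Vito et al., 2004). To verify it here, note that these integrals form a convex weakly compact set. A vector separating $-2\lambda f$ from that set would be a direction of descent at $f$.

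We have $\int sf\,d\mu\le0$, and $sf\ge-\Psi(0)$ by convexity. Hence $\int|sf|\,d\mu\le2B$. With (14),
$$\int|s|\,[f]\,d\mu\le3B,\qquad\int s^2\,d\mu\le3GB.\tag{15}$$
Let $s^*$ be a choice for $\rho$, and put $s_i^*=s^*(z_i)$. Let $(s_i)$ be the empirical choice of least Euclidean norm.

*Influences.* We argue as in Zhang (2003). Subtract the optimality conditions of two samples and take the inner product with the difference $\Delta$ of their solutions. Common examples contribute nonpositive terms, by monotonicity of subgradients. Hence
$$2\ell\lambda\|\Delta\|\le\kappa\sum_{S\setminus S'}|s_i|+\kappa\sum_{S'\setminus S}|s_i'|,$$
and (2) holds with $\alpha_i=\kappa^2|s_i|/(2\ell\lambda)$.

*The discrete error.* Put $h=f_{\mathbf z}^\lambda-f^\lambda$ and
$$D(t,z)=V(t,y)-V(f^\lambda(x),y)-s^*(z)(t-f^\lambda(x))\ge0.$$
The optimality condition for $f^\lambda$ gives
$$I_\lambda[f_{\mathbf z}^\lambda]-I_\lambda[f^\lambda]=\int D(f_{\mathbf z}^\lambda(x),z)\,d\rho+\lambda\|h\|^2.\tag{16}$$

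Let $D_i=D(f_{\mathbf z}^\lambda(x_i),z_i)$ and $\xi=\frac1\ell\sum s_i^*K_{x_i}+2\lambda f^\lambda$. Strong convexity of the empirical functional gives $\frac1\ell\sum D_i+2\lambda\|h\|^2\le\|\xi\|\|h\|$. By (4), (14) and (15), outside probability $2e^{-p}$,
$$\frac1\ell\sum_iD_i+\lambda\|h\|^2\le\frac{\|\xi\|^2}{4\lambda}\le B(3\theta+8\theta^2).\tag{17}$$
The variables $(s_i^*)^2/G$ lie in $[0,B\theta\ell/p]$ and have mean at most $3B$. Chernoff's method, with $e^t\le1+2t$ on $[0,1]$, bounds their average by $B(6+\theta)$ outside probability $e^{-p}$.

*Passage to the risk.* Let $w(t,z)$ be $D$ evaluated at the projection of $t$ on $[-R,R]$. Write $f_i=f_{\mathbf z}^\lambda(x_i)$. Since $2p\alpha_i=\theta|s_i|/G\le\theta[f_i]$, (14) gives
$$\bar w_i\le D_i+\theta(1+\theta)|s_i|[f_i]+\frac{\theta}{2G}\big(s_i^2+(s_i^*)^2\big).$$
By the preceding bounds, the average of the $\bar w_i$ is at most $\epsilon=12B(\theta+\theta^2)$. Also $w\le4GR^2\le\ell\epsilon/p$. Theorem 3 therefore bounds the integral in (16) by $12\epsilon$, outside probability $e^{-p}$. Adding the bound on $\lambda\|h\|^2$ from (17) proves the claim, with total failure probability at most $4e^{-p}\le\eta$. ∎

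**Proof of Proposition 7.** Take $X=\{\sqrt\lambda,1\}$ and $K(x,x')=xx'$. The input $1$ has label $0$ and mass $\pi=\lambda^{q/2}$, and the other input has label $1$. If the input $1$ has weight $a$, the regularized risk of $f(x)=tx/\sqrt\lambda$ is
$$\Phi_a(t)=(1-a)|1-t|^q+(a/\pi)|t|^q+t^2.$$
Its minimizer $t_a\in[0,1]$ decreases with $a$, and $t_\pi$ is bounded below by a positive constant depending only on $q$.

Put $\delta^2=\log(1/\eta)/(9\pi\ell)$. The reverse Chernoff bound of Klein and Young (2015) states that a binomial frequency with mean $\pi$ is at least $(1+\delta)\pi$ with probability at least $e^{-9\delta^2\pi\ell}$, provided that $\pi,\delta\le1/2$ and $\delta^2\pi\ell\ge3$. These conditions hold here, and the bound equals $\eta$.

For $a=(1+\delta)\pi$ we have $\Phi_a'(t_\pi)\ge q\delta t_\pi^{q-1}$, while $\Phi_a''$ is bounded on $[0,1]$ in terms of $q$. So on this event the empirical minimizer is at most $t_\pi-c_q'\delta$, for some $c_q'>0$. The first claim follows from $\Phi_\pi''\ge2$. For $q=2$ the residual is $\sqrt{2-\pi}\,|t-t_*|$, where $t_*=(1-\pi)/(2-\pi)>t_\pi$. This gives the second claim. ∎
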